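\documentclass[oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amssymb,amsthm,geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem*{cor*}{Corollary}
\theoremstyle{remark}
\newtheorem*{rem*}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Popularity Bias Memorization by an Interior Singular Vector}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask which singular vector of a random user--item matrix memorizes
popularity when the principal one does not. For log-normal popularity, and
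for power laws with exponent $\tau>5$, a single interior singular vector
does so at typical densities, even when its index is as large as
$n^{1-\delta}$. The possible exceptions are arithmetic, and for $5<\tau<6$
we show that exceptions occur. For $3<\tau<5$ there is a density threshold
below which popularity spreads over many singular vectors with a Cauchy
profile.
\end{abstract}

\maketitle

\section*{Introduction}

The \textbf{Popularity Bias Memorization} effect of Lin et al.\ \cite{LGC}
is the alignment of the item popularity vector $r$ with the principal right
singular vector $q_1$ of a recommender. Their bound assumes a power law.
Lyubinin \cite{L} pointed out that for other distributions, notably the
log-normal, this alignment may be weak. He therefore estimated the share
$\kappa_k$ of $r$ that lies in the span of $q_1,\dots,q_k$.

Those estimates are cumulative, and they leave open a natural question.
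\emph{When $q_1$ loses popularity, does another singular vector take it
over, or is it spread among many? Does the answer distinguish a log-normal
from a power law?}

We answer this in the basic null model, where $n$ users choose items
independently, with probabilities proportional to random item weights. Let
$d$ be the order of the mean degree. Let $K$ be, roughly, the number of
items whose popularity exceeds $\|r\|^2/n$.
\begin{enumerate}
\item \textbf{Light tails.} For log-normal weights, and for a power-law
density $x^{-\tau}$ with $\tau>5$, one singular vector $q_{k_*}$ with
$k_*\approx K+1$ satisfies $\cos^2(r,q_{k_*})\to1$. This holds up to
$K=n^{1-\delta}$, provided that an explicit quadratic polynomial $\phi(d)$
does not approach an algebraic integer modulo $1$.
\item \textbf{Resonance.} The arithmetic condition cannot be dropped. If
$5<\tau<6$, $K\ge d^{2+\delta}$ and $\phi(d)$ is an integer, popularity
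splits into two equal halves.
\item \textbf{Heavy tails.} For $3<\tau<5$ one singular vector memorizes
popularity when $d\gg n^{1/(2\tau-4)}$. When $d\ll n^{1/(2\tau-4)}$ none
does, and the rescaled curve $k\mapsto\kappa_k$ converges to an arctangent.
\end{enumerate}

The competition between hubs and a degree-like eigenvector for the
\emph{first} place in the spectrum is classical \cite{CLV}, and the role of
lower, delocalized eigenvectors was noted in \cite{GDOM}. Recent work
bounds the angle between the degrees and the principal eigenvector
\cite{PV}, and proves semilocalization near the spectral edge of
inhomogeneous graphs \cite{BK}.

Two papers are closest to ours. Alt, Ducatez and Knowles
\cite[Remark 1.4]{ADK} follow a ``stray eigenvalue'' into the spectrum of
the Erd\H{o}s--R\'enyi graph with $d\lesssim\log n$. They remark that its
eigenvector stays nearly flat. They also find resonant densities for the
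edge statistics, caused by the integrality of degrees. Aizenman, Shamis and
Warzel \cite{ASW} study a Gaussian diagonal matrix plus a flat rank-one
matrix. There the extended state survives until about $\sqrt n$ localized
levels have passed it, after which massive hybridization sets in. As they
do, we analyze a rank-one characteristic equation on a small scale, but the
outcome for interaction matrices is different. The vector survives up to
index $n^{(\tau-3)/(2\tau-4)}<n^{1/3}$ for $3<\tau<5$, and up to
$n^{1-\delta}$ as soon as $\tau>5$. The Cauchy profile is the line shape of
Weisskopf and Wigner \cite{WW}. Algebraic integers are familiar as
eigenvalues of finite clusters in sparse graphs \cite{S}.

The model is described in \textbf{Preliminaries}. The section
\textbf{Memorization in the interior of the spectrum} proves the identity
behind our method, then states and interprets the theorems. Their proofs
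occupy the \textbf{Appendix}.

\section{Preliminaries}

\subsubsection*{Interaction matrix and alignment (following \cite{L})}
\begin{itemize}
\item $Y\in\{0,1\}^{n\times m}$ has a row for each user and a column for
each item. A prime denotes the transpose, without complex conjugation.
\item With $e=(1,\dots,1)'$, the popularity vector is $r=Y'e$. Put
$\mu=\|r\|^2/n$.
\item $\sigma_1^2\ge\dots\ge\sigma_m^2$ are the eigenvalues of $Y'Y$, and
$q_1,\dots,q_m$ are any corresponding orthonormal eigenvectors. The
projector onto the first $k$ of them is $\Pi_k$.
\item The alignment and the \emph{popularity measure} are
\[
\kappa_k=\frac{\|\Pi_kr\|^2}{\|r\|^2}=\sum_{j\le k}\cos^2(r,q_j),\qquad
\nu=\sum_j\cos^2(r,q_j)\,\delta_{\sigma_j^2}.
\]
We write $\nu_{z_0,\eta}$ for the image of $\nu$ under
$s\mapsto(s-z_0)/\eta$.
\end{itemize}

\subsubsection*{The random model}
\begin{itemize}
\item We let $n\to\infty$ with $m\asymp n$. The item weights
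$w_1,\dots,w_m$ are i.i.d., with a fixed density $f$ and tail
$\bar F(x)=\PP(w>x)$.
\item The weights are either \emph{log-normal}, $\log w\sim N(0,s^2)$, or
follow a \emph{power law}, $\bar F(x)=x^{1-\tau}$ for $x\ge1$. The tail is
\emph{light} if it is log-normal or $\tau>5$, and \emph{heavy} if
$3<\tau<5$. Only these cases are considered.
\item Given the weights, the $Y_{ui}$ are independent Bernoulli variables
with means $p_i=\min(1,dw_i/n)$.
\item The real parameter $d=d_n$ always satisfies, for a fixed $\delta>0$,
\begin{equation}\label{range}
d\le n^{1/2-\delta},\qquad \bar F(d)\le n^{-\delta}.
\end{equation}
This admits $d=n^{c}$ for a power law and $d=e^{c\sqrt{\log n}}$ for the
log-normal, with $c>0$ arbitrarily small.
\end{itemize}

\subsubsection*{Parameters}
Put $a_j=\frac mn\EE w^j$ and
\[
E=a_2d^2,\qquad K=m\bar F(a_2d),\qquad \rho=\frac{mf(a_2d)}{d},\qquad
\gamma=\frac{E^3\rho}{n}.
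\]
Here $E$ is the typical value of $\mu$. About $K$ items have popularity
above $E$, and about $\rho$ items have any given popularity close to $E$.
For a power law,
\[
K\asymp nd^{1-\tau},\qquad \rho\asymp K/E,\qquad \gamma\asymp d^{5-\tau}.
\]
For light tails $a_4$ is finite, and we define the \emph{resonant degree}
\[
\phi(d)=a_2d^2+\frac{a_3}{a_2}\,d+2+\frac{a_2a_4-a_3^2}{a_2^3}.
\]

\section{Memorization in the interior of the spectrum.}

\subsection{The rank-one identity.}
Let $P=I-ee'/n$, $X=PY$ and $C=X'X$. Let $\cN(x)$ be the number of
eigenvalues of $C$ greater than $x$, and put
\[
\Psi(z)=\tfrac1n\,r'(z-C)^{-1}r,\qquad \Phi(z)=E\,(1-\Psi(z)).
\]

\begin{lem}\label{rankone}
For non-real $z$,
\[
\int\frac{d\nu(s)}{z-s}=\frac{E}{\mu\,\Phi(z)}-\frac1\mu .
\]
The number of $j$ with $\sigma_j^2>x$ is $\cN(x)$ or $\cN(x)+1$. If an
interval $I\ni x$ contains no eigenvalue of $C$, then $\sigma_j^2\in I$ is
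possible only for $j=\cN(x)+1$.
\end{lem}

\begin{proof}
We have $Y'Y=C+rr'/n$. The resolvent identity gives
$\frac1nr'(z-Y'Y)^{-1}r=\Psi/(1-\Psi)$, which is the first claim. The
others follow from the interlacing
$\sigma_j^2\ge\lambda_j(C)\ge\sigma_{j+1}^2$.
\end{proof}

We say that \textbf{one vector memorizes popularity} if there is a random
index $k_*$ such that
\begin{itemize}
\item $\cos^2(r,q_{k_*})\to1$ in probability;
\item $k_*/K\to1$ in probability, if $K\to\infty$;
\item $k_*-1$ converges in law to $\mathrm{Poisson}(K_\infty)$, if
$K\to K_\infty\in[0,\infty)$.
\end{itemize}

\subsection{Light tails.}

\begin{thm}\label{light}
Let the tail be light. One vector memorizes popularity under each of the
following conditions:
\begin{enumerate}
\item[A.] no limit point of the fractional parts of $\phi(d_n)$ is an
algebraic integer;
\item[B.] $K\le d^{2-\delta}$;
\item[C.] $d$ is first drawn uniformly from $[d_n,d_n+1]$, where $d_n$
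satisfies \eqref{range}.
\end{enumerate}
\end{thm}

Condition A holds, for example, if $\phi(d)\in\mathbb Z+\frac12$. Changing
$d$ by $O(1/d)$ then makes $\phi(d)$ an integer, and this can destroy the
conclusion.

\begin{thm}\label{resonance}
Let $5<\tau<6$, $K\ge d^{2+\delta}$ and $\phi(d)\in\mathbb Z$. There is a
random $z_0$ such that
\[
\nu_{z_0,\sqrt\gamma}\longrightarrow\tfrac12(\delta_{-1}+\delta_1)
\]
weakly in probability. In particular,
$\max_j\cos^2(r,q_j)\le\frac12+o(1)$ in probability.
\end{thm}

Thus the exponent $2$ in condition B cannot be increased.

\subsection{Heavy tails.}
Put $W=\pi\gamma\rho\asymp nd^{4-2\tau}$.

\begin{thm}\label{heavy}
Let $3<\tau<5$.
\begin{enumerate}
\item[A.] If $W\to0$, one vector memorizes popularity.
\item[B.] If $W\to\infty$, then $\max_j\cos^2(r,q_j)\to0$. Moreover, there
is a random index $k_0$ with $k_0/K\to1$ such that, for every real $x$,
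\[
\kappa_{k_0+\lfloor xW\rfloor}\longrightarrow\frac12+\frac1\pi\arctan x .
\]
These limits hold in probability.
\end{enumerate}
\end{thm}

\subsection{$\Pi_1$- and $\Pi_k$-memorization.}
The coarse behaviour of $\kappa_k$ requires no condition on $\phi(d)$ or
$W$.

\begin{cor*}
Let the tail be light or heavy. If $K\to K_\infty<\infty$, then $\kappa_1$
converges in law to a Bernoulli variable with mean $e^{-K_\infty}$. If
$K\to\infty$, then $\kappa_{\lfloor xK\rfloor}$ tends in probability to $0$
for $0<x<1$, and to $1$ for $x>1$.
\end{cor*}

\textbf{Interpretation.} The popularity direction has an eigenvalue near
$E$. So does every item of popularity near $E$, and these items can mix
with it. The mixing has strength $\gamma$, while the item eigenvalues
cluster around a progression of step about $1$, because popularities are
integers. For heavy tails $\gamma\to\infty$, and the progression acts as a
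continuum. For light tails $\gamma\to0$, and the popularity eigenvalue can
sit in a gap. Small groups of items with common users produce the other
algebraic integers.
\begin{itemize}
\item For log-normal weights and $\log d=\theta s\sqrt{2\log n}$ we have
$K=n^{1-\theta^2+o(1)}$. Popularity is memorized by $q_1$ when $\theta>1$.
When $0<\theta<1$ it is typically memorized just as completely, by a vector
of index $n^{1-\theta^2+o(1)}$.
\item The column sums of the rank-$k$ truncated SVD form the vector
$\Pi_kr$. When one vector memorizes popularity, they pass from $o(\|r\|)$
in norm to almost all of $r$ as a single embedding dimension is added.
\item When $K\to\infty$, removing the principal component removes a
vanishing share of popularity. The MovieLens data reported in \cite{LGC}
have $\sigma_1^2\gg r_{\max}$, which corresponds to the opposite regime
$K\to0$.
\end{itemize}

\begin{rem*}
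We do not treat $\tau\le3$, $\tau=5$, the fine profile at $W\asymp1$, or
users with unequal weights. We prove that exceptional densities exist only
for $5<\tau<6$, and we do not claim that every algebraic integer is
exceptional.
\end{rem*}

\section{Appendix.}

\subsection{Conventions and tools.}
Statements about random objects hold with probability tending to $1$, and
random $o(\cdot)$ terms are meant in probability. We write $A\prec B$, or
$A=O_\prec(B)$, if $|A|\le B(\log n)^{O(1)}$ with probability tending to
$1$. The letter $c$ denotes small positive constants. By \eqref{range},
$\log n=d^{o(1)}$, so any power of $d$ absorbs the logarithms.

Fix a small $0<\beta\le\min(\delta/4,1/10)$ and put
\[
\ell=d^\beta,\qquad L=d^2/\ell,\qquad \eps=d^2\,\bar F(d/\ell)^{1/2}.
\]
For a power law, $\eps^2\asymp\gamma\ell^{\tau-1}$. For the log-normal,
$\eps^2=\bar F(d)^{(1-\beta)^2+o(1)}$. We can therefore choose $\beta$ so
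that, for large $n$,
\begin{equation}\label{beta}
\begin{aligned}
&\ell(\eps+\ell)\le\gamma,\quad \ell\eps^2\le E &&\text{(heavy tails)},\\
&\eps\le\ell^{-3},\quad \eps\le n^{-c} &&\text{(light tails)},\\
&\ell(\eps^2+d^{-1/2})\le\sqrt\gamma &&(5<\tau<6).
\end{aligned}
\end{equation}
Both $f(x)$ and $\bar F(x)$ change by a factor $1+o(1)$ when $x\asymp d$ is
multiplied by $1+O(d^{-c})$. Also $\EE[w^j;w>x]\lesssim x^j\bar F(x)$ for
$x\ge1$, whenever $\EE w^j<\infty$.

We use two published inequalities.

\emph{Matrix Bernstein} \cite[Theorem 1.6]{T}. Let $S_k$ be independent
centered $n_1\times n_2$ matrices with $\|S_k\|\le R$, and let
$v=\max(\|\sum\EE S_kS_k'\|,\|\sum\EE S_k'S_k\|)$. Then
\[
\PP\Big(\big\|\textstyle\sum S_k\big\|\ge y\Big)
\le(n_1+n_2)\exp\Big(-\dfrac{y^2/2}{v+Ry/3}\Big).
\]
In our applications this gives $\|\sum S_k\|\prec\sqrt v+R$ with failure
probability $O(n^{-10})$, which permits union bounds over users and items.

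\emph{Decoupling} \cite[Theorem 1]{PM}. Let $(\xi_i)$ be independent, let
$(\tilde\xi_i)$ be an independent copy, and let $h_{ij}$ take values in a
Banach space. With an absolute constant $c_1$,
\[
\PP\Big(\Big\|\sum_{i\ne j}h_{ij}(\xi_i,\xi_j)\Big\|\ge y\Big)\le
c_1\PP\Big(c_1\Big\|\sum_{i\ne j}h_{ij}(\xi_i,\tilde\xi_j)\Big\|\ge y\Big).
\]

Write $\off(B)$ for $B$ with its diagonal set to zero, so that
$\|\off(B)\|\le2\|B\|$.

\begin{lem}\label{conc}
Let $Z$ be an $n\times N$ matrix, $1\le N\lesssim n$, with identically
distributed rows and independent centered entries. Suppose that
$|Z_{ui}|\le a\le1$ and $\EE Z_{ui}^2\le1/n$. Let $B$ be a deterministic
real symmetric matrix with $\tr B=0$. Then
\[
\|\off(Z'Z)\|\prec\sqrt{N/n}+a^2,\qquad
\|Z'BZ\|\prec\sqrt{N/n}\,\|B\|+a^2\max_{u,v}|B_{uv}|+a\max_u|B_{uu}|.
\]
\end{lem}

\begin{proof}
Matrix Bernstein, summed over the entries of $Z$, gives $\|Z\|\prec1$. For
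a deterministic $Q$ with at most $N$ rows and with columns $Q_u$, it also
gives
\[
\|QZ\|\prec\sqrt{N/n}\,\|Q\|+a\max_u\|Q_u\|.
\]
Let $\tilde Z$ be an independent copy of $Z$, and let $G$ be any
deterministic symmetric matrix. Taking for $Q$ a row of $G$, we see that
all columns of $\tilde Z'G$ have norm
$\prec\sqrt{N/n}\|G\|+a\max|G_{uv}|$. Taking next $Q=\tilde Z'G$, we get
\[
\|\tilde Z'GZ\|\prec\sqrt{N/n}\,\|G\|+a^2\max|G_{uv}|.
\]
Decoupling the columns transfers this bound to $\off(Z'GZ)$. We use this
for $G=I$ and for the diagonal part of $B$. Decoupling the rows transfers
it to $Z'GZ$ for $G=\off(B)$. It remains to bound the numbers
$\sum_uB_{uu}Z_{ui}^2$. They are centered because $\tr B=0$, and
Bernstein's inequality shows that they are $\prec a\max|B_{uu}|$.
\end{proof}

\subsection{Reduction to the hubs.}
Call item $i$ a \emph{hub} if $w_i>d/\ell$. The other items form the
\emph{bulk}. Subscripts $h$ and $b$ denote the corresponding columns or
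diagonal blocks. Let $\cF$ be generated by the set of hubs and by the
weights and columns of the bulk.

Given $\cF$, the hub degrees are i.i.d. Given also these degrees, the hub
columns of $Y$ are indicators of independent uniform subsets of the
prescribed sizes. The same is true of the bulk columns, given their weights
and degrees. Under this conditioning, the column $x_i$ of $X$ is centered
and
\begin{equation}\label{cov}
\EE\,x_ix_i'=\frac{v_i}{n-1}P,\qquad v_i:=\|x_i\|^2=r_i(1-r_i/n).
\end{equation}

\textbf{Step 1. The bulk.}
Let $\Xi=Y-\EE[Y\mid w]$, so that $X=P\Xi$, and let $D=\diag(np_i)$. Since
$\EE w^2<\infty$, we have $\max p_i\le n^{-\delta}$, $\sum p_i\lesssim d$
and $\sum np_i^2\lesssim d^2$. Bernstein's inequality gives
$|r_i-np_i|\prec\sqrt{np_i}+1$ uniformly in $i$, and
\begin{equation}\label{norm}
\|\Xi(D+d)^{-1/2}\|\prec1,\qquad\text{hence}\qquad
\|C_b\|\prec L,\quad \|X_hD_h^{-1/2}\|\prec1 .
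\end{equation}
The variable $\|r_b\|^2/n$ has mean $E+O(d+\eps^2)$ and variance
$O(L^2d^2/n)$, so it equals $E(1+O(d^{-c}))$. The hubs add $O(\eps^2)$ to
the mean of $\mu$, so $\mu/E\to1$. Put
$\Psi_b(z)=\frac1nr_b'(z-C_b)^{-1}r_b$. By \eqref{norm}, for $|z-E|\le E/2$,
\begin{equation}\label{psib}
\Psi_b(z)=\frac Ez\,(1+O(d^{-c})),\qquad
\frac{d\Psi_b}{dz}=-\frac E{z^2}\,(1+O(d^{-c})).
\end{equation}

Since $\mu/E\to1$, Lemma \ref{rankone} and the continuity theorem for
Stieltjes transforms give the following principle.

\smallskip
\noindent\textbf{(P)} \emph{Let $\eta=o(E)$. Suppose that for every fixed
$\zeta$ with $\operatorname{Im}\zeta>0$, the ratio
$\Phi(z_0+\eta\zeta)/\eta$ tends in probability to $\zeta$, to
$\zeta+\ii\pi$, or to $\zeta-1/\zeta$. Then $\nu_{z_0,\eta}$ tends weakly
in probability to $\delta_0$, to the Cauchy law $ds/(s^2+\pi^2)$, or to
$\frac12(\delta_{-1}+\delta_1)$, respectively.}
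\smallskip

\textbf{Step 2. The Schur complement.}
Put $H=X_bX_b'$, $B(z)=H(z-H)^{-1}$ and
\[
M(z)=X_h'(I+B(z))X_h,\qquad g=r_h+X_h'y,\qquad y=X_b(z-C_b)^{-1}r_b .
\]
The Schur complement of $z-C_b$ in $z-C$ is $z-M(z)$. Therefore
\begin{equation}\label{schur}
\Psi=\Psi_b+\Psi_h,\qquad \Psi_h(z)=\tfrac1n\,g'(z-M(z))^{-1}g .
\end{equation}
For $|z-E|\le E/2$ we have $\|y\|^2\prec n/\ell$. If $z$ is also
$\cF$-measurable, \eqref{cov} gives
\begin{equation}\label{g}
\EE\big[\,|g_i-r_i|^2\mid\cF,r\,\big]\le r_i .
\end{equation}

Let $z_0\in[0.9E,1.1E]$ be $\cF$-measurable. Define
\[
t=1+\frac{\tr B(z_0)}{n-1},\qquad
\lambda_i=t\,r_i\max\Big(1-\frac{r_i}n,\frac34\Big),\qquad
\Lambda=\diag(\lambda_i)_{i\text{ a hub}}.
\]
With probability tending to $1$, $\Lambda$ is the diagonal part of $tC_h$.
The maximum is only a convenience in taking expectations. For a matrix $V$
indexed by hubs, put $\|V\|_*=E\,\|D^{-1/2}VD^{-1/2}\|$, with $D$
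restricted to the same indices.

\begin{lem}\label{hubs}
We have $0\le t-1\lesssim1/d$. Uniformly in complex $z$ with
$|z-z_0|\le E/4$,
\begin{equation}\label{coarse}
\|M(z)-\Lambda\|_*\prec\eps+\ell+|z-z_0|/\ell .
\end{equation}
On the principal submatrix indexed by the hubs with $np_i\ge E/2$,
\begin{equation}\label{fine}
\|M(z)-tC_h\|_*\prec
d^2\bar F(a_2d/2)^{1/2}/\ell+d^{-1/2}+|z-z_0|/\ell .
\end{equation}
\end{lem}

\begin{proof}
Let $\xi_u$ be the rows of $\Xi_b$ and $\bar\xi$ their average. The rows of
$X_b$ are $\xi_u-\bar\xi$, and $\|\bar\xi\|^2\prec d/n$. By Bernstein's
inequality, uniformly in $u$,
\[
H_{uu}=h_0+O_\prec(\sqrt d),\qquad h_0=\sum_{\text{bulk}}p_i(1-p_i)\lesssim d.
\]
The $u$-th coordinate of $\Xi_b\xi_u$ is $O(d)$. Given the other rows, the
remaining coordinates form a sum over $i$ of independent centered vectors.
Their norms are $\prec\sqrt L$, and their total variance is
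$\prec\sum p_i(np_i+1)\lesssim d^2$. Hence $\|\Xi_b\xi_u\|\prec d$, and
$(H^2)_{uu}=\|X_b(\xi_u-\bar\xi)\|^2\prec d^2$.

Now $0\preceq B(z_0)-H/z_0\preceq2H^2/z_0^2$, so
$B(z_0)_{uu}=h_0/z_0+O_\prec(d^{-3/2})$. This gives the bound on $t$. Since
$B(z_0)\succeq0$, the matrix $B_0=B(z_0)-(t-1)P$ satisfies
\[
\tr B_0=0,\quad \|B_0\|\prec1/\ell,\quad \max|(B_0)_{uv}|\lesssim1/d,\quad
\max|(B_0)_{uu}|\prec d^{-3/2}.
\]
As $B_0e=0$, we have $M(z_0)=tC_h+\Xi_h'B_0\Xi_h$.

Condition on $\cF$ and the weights, and apply Lemma \ref{conc} to
$Z=\Xi_hD_h^{-1/2}$. Here $a=L^{-1/2}$, and the number $N$ of hubs
satisfies $E\sqrt{N/n}\prec\eps$. The matrix $D_h^{-1/2}C_hD_h^{-1/2}$
differs from $Z'Z$ by $Z'ee'Z/n$, which has norm $\prec N/n$. This proves
\eqref{coarse} at $z=z_0$. Applying the lemma only to the hubs with
$np_i\ge E/2$, with $a^2=2/E$, proves \eqref{fine} at $z=z_0$. Finally,
$\|B(z)-B(z_0)\|\prec|z-z_0|L/E^2$, and \eqref{norm} extends both bounds to
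all $z$.
\end{proof}

\textbf{Step 3. Counting eigenvalues.}
Let $x$ be real with $|x-z_0|\le E/4$. Then $x-C_b\succ0$, so by additivity
of inertia $\cN(x)$ is the number of eigenvalues of $M(x)$ above $x$.
Uniformly over hubs, $\lambda_i=np_i(1+O(d^{-c}))$. Consequently, if
$\|M(x)-\Lambda\|_*\le\alpha=o(E)$, then
\begin{equation}\label{count}
\#\{i:\lambda_i>x+2\alpha\}\le\cN(x)\le\#\{i:\lambda_i>x-2\alpha\}.
\end{equation}
Together with \eqref{coarse}, this gives a second principle.

\smallskip
\noindent\textbf{(I)} \emph{For all $x=E(1+O(d^{-c}))$ simultaneously,
$\cN(x)$ lies between the two numbers $\#\{i:w_i>a_2d(1\pm d^{-c'})\}$, for
some $c'>0$. Both are binomial with mean $(1+o(1))K$. Hence $\cN(x)+1$ has
the asymptotics required of $k_*$.}
\smallskip

\textbf{Step 4. The hub degrees.}
Let $\chi=N/\EE N$. This variable has mean $1$, and $\chi\to1$ if
$K\to\infty$. Call a hub \emph{near} if $r_i\in[E/2,2E]$, and \emph{far}
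otherwise. Uniformly over integers $k\in[E/2,2E]$,
\begin{equation}\label{local}
\EE\big[\#\{\text{hubs with }r_i=k\}\mid\cF\big]
=(1+o(1))\,\chi\,\frac{mf(k/d)}d\lesssim\chi\,\frac{n\eps^2}{E^3}.
\end{equation}
Indeed, integrating the binomial probability against $f$ shows that
\[
\PP(i\text{ is a hub},\ r_i=k)=\frac n{(n+1)d}\,\EE[f(n\omega/d);\,n\omega>L],
\qquad\omega\sim\mathrm{Beta}(k+1,n-k+1).
\]
By Chernoff's bound, $|n\omega-k|\le d^{3/2}$ except with probability
$O(e^{-cd})$, which is negligible compared with $f(k/d)$. The inequality in
\eqref{local} follows from $xf(x)\le2\bar F(x/2)$ for large $x$. In
particular, $\gamma\lesssim\eps^2$.

Consecutive near degrees give values of $\lambda_i$ at distance $1+o(1)$.
Far hubs have $|\lambda_i-z_0|\gtrsim E+r_i$. Also
$\EE[r_i^2;\ i\text{ is a hub}]\lesssim L^2\bar F(d/\ell)\le\eps^2$.
Therefore
\begin{equation}\label{master}
\EE\Big[\frac1n\sum_{\text{hubs}}r_i^2\Bigm|\cF\Big]\lesssim\chi\eps^2,\qquad
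\EE\Big[\frac En\sum_{\text{hubs}}\frac{r_i^2}{|\lambda_i-z_0|+1}\Bigm|\cF\Big]
\lesssim\chi\eps^2\log n,
\end{equation}
uniformly in the choice of $z_0$.

\subsection{Theorem \ref{heavy}.}

\begin{lem}\label{line}
Let the tail be heavy. Let $\eta$ be deterministic, with
\[
\max\big(\gamma,\sqrt{E^3/n}\big)\le\eta\le Ed^{-c},\qquad
\frac\gamma\eta\cdot\frac{E^3}{n\eta^2}\to0 .
\]
There is an $\cF$-measurable $z_0=E(1+O(d^{-c}))$ such that, for every
fixed $\zeta$ with $\operatorname{Im}\zeta>0$,
\[
\Phi(z_0+\eta\zeta)=\eta\zeta+\ii\pi\chi\gamma+o(\eta).
\]
\end{lem}

\begin{proof}
Put $\psi(z)=\frac En\sum_{\text{hubs}}r_i^2/(z-\lambda_i)$ and
$\bar\psi=\EE[\psi\mid\cF]$. These functions depend continuously on $z_0$
through $t$. Let $z_0$ be the least solution in $[0.9E,1.1E]$ of
\begin{equation}\label{center}
E(1-\Psi_b(z_0))=\operatorname{Re}\bar\psi(z_0+\ii\eta).
\end{equation}
By \eqref{master} and \eqref{beta}, the right side is $\prec E/\ell$ on the
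whole interval. By \eqref{psib}, a solution exists and equals
$E(1+O(d^{-c}))$. Put $z=z_0+\eta\zeta$. For a power law, the expectation
in \eqref{local} is $O(\chi\rho)$ for every near degree.

\emph{From $E\Psi_h$ to $\psi$.} By \eqref{coarse} and \eqref{beta},
$\|M(z)-\Lambda\|_*\prec\eta/\ell$. Also
$\|D_h(z-\Lambda)^{-1}\|\lesssim E/\eta$. The Neumann series gives
\[
\Big|E\Psi_h(z)-\frac En\sum_i\frac{g_i^2}{z-\lambda_i}\Big|
\prec\frac\eta\ell\cdot\frac1n\sum_i\frac{r_i|g_i|^2}{|z-\lambda_i|^2}.
\]
By \eqref{g}, \eqref{local} and \eqref{master}, the last normalized sum has
conditional mean $O(\chi\gamma/\eta+\chi\eps^2/E)=O(\chi)$. The error is
thus $o(\eta)$. By \eqref{g}, the conditional mean of $|g_i^2-r_i^2|$ is at
most $3r_i^{3/2}$, and all hubs have $r_i\ge L/2$. So by \eqref{master},
replacing $g_i$ with $r_i$ costs $O_\prec(\eps^2/\sqrt L)=o(\gamma)$. Hence
$E\Psi_h(z)=\psi(z)+o(\eta)$.

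\emph{From $\psi$ to $\bar\psi$.} Given $\cF$, the summands of $\psi$ are
independent. Separating near and far hubs, we get
\[
\EE\big[|\psi(z)-\bar\psi(z)|^2\mid\cF\big]\lesssim
\chi\,\frac{E^3}n\Big(\frac\gamma\eta+\frac{\eps^2}E\Big)=o(\eta^2).
\]

\emph{The mean.} With $s_i=(\lambda_i-z_0)/\eta$,
\[
\psi(z)-\operatorname{Re}\psi(z_0+\ii\eta)
=\frac E{n\eta}\sum_ir_i^2\,h(s_i),\qquad
h(s)=\frac1{\zeta-s}+\frac s{1+s^2}.
\]
Here $|h(s)|\lesssim(1+s^2)^{-1}$ and $\int h=-\ii\pi$. The far hubs
contribute $O(\chi\eta\eps^2/E)=o(\eta)$ to the conditional mean. By
\eqref{local}, the near hubs give a Riemann sum of mesh
$(1+o(1))/\eta\to0$. By dominated convergence it equals
$\chi\gamma(-\ii\pi+o(1))$.

Finally, \eqref{psib} gives $E(\Psi_b(z_0)-\Psi_b(z))=\eta\zeta+o(\eta)$.
Combine these estimates with \eqref{schur} and \eqref{center}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{heavy}]
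Note that $E^3/n=\gamma/\rho$, and that both $\gamma$ and $\sqrt{E^3/n}$
are at most $Ed^{-c}$. For $\eta$ as in Lemma \ref{line} and
$x=z_0+O(\eta)$, the bound \eqref{count} holds with
$\alpha=\eta/\sqrt\ell$.

A. Take $\eta=\sqrt{\gamma/\rho}$, so that
$\gamma/\eta=\rho\eta=\sqrt{W/\pi}\to0$. Let $I=(z_0-\eta,z_0+\eta)$. By
Lemma \ref{line} and (P), $\nu(I)\to1$. By \eqref{local}, no $\lambda_i$
lies within $2\eta$ of $z_0$. By \eqref{count}, $C$ has no eigenvalue in
$I$. Lemma \ref{rankone} and (I) finish the proof.

B. Take $\eta=\gamma$. Since $K\asymp\rho E\gg W$, we have $K\to\infty$ and
$\chi\to1$. By Lemma \ref{line} and (P), $\nu_{z_0,\gamma}$ tends to the
Cauchy law. So the largest atom of $\nu$ tends to $0$, and
\[
\nu\big((z_0-\pi x\gamma,\infty)\big)\to\tfrac12+\tfrac1\pi\arctan x .
\]
Given $\cF$, the number of $\lambda_i$ in an interval of length $y\gamma$
within $O(\gamma)$ of $z_0$ is binomial with mean $(y+o(1))\gamma\rho$. Put
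$k_0=\cN(z_0)$. By \eqref{count} and Lemma \ref{rankone}, the number of
$\sigma_j^2$ above $z_0-\pi x\gamma$ is $k_0+(x+o(1))W$. The stated limit
follows because $\kappa_k$ is monotone in $k$ and the arctangent is
continuous. By (I), $k_0/K\to1$.
\end{proof}

\subsection{The resonant degree.}
From now on the tail is light, and $z_0$ is the solution of $\Psi_b(z_0)=1$
in $[0.9E,1.1E]$. By \eqref{psib}, $z_0=E(1+O(d^{-c}))$. A hub of degree
$k$ has its level near $tk$, so we need to know $z_0/t$ to within $o(1)$.

\begin{lem}\label{phi}
If $d\le n^{1/6}$, then $z_0/t=\phi(d)+O_\prec(\vartheta)$, where
$\vartheta=\eps^2+1/d+d^2/\sqrt n$.
\end{lem}

\begin{proof}
All sums run over the bulk, and we drop the subscript $b$. Put
$R_j=\frac1n\sum r_i^j$ and $\mu_j=\frac1nr'C^jr$. Recall that $r_i\le2L$.

\emph{Degree moments.} For $j\le4$, omitting the hubs changes $\EE R_j$ by
$O(L^j\bar F(d/\ell))=O(d^{2j-4}\eps^2)$. The variance of $R_j$ is
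$O(L^{2j-4}d^4/n)$ for $j\ge2$, and $O(d^2/n)$ for $j=1$. The binomial
moments therefore give
\begin{align*}
R_1&=a_1d+O_\prec(\vartheta),& R_2&=a_2d^2+a_1d+O_\prec(\vartheta),\\
R_3&=a_3d^3+3a_2d^2+O_\prec(d^2\vartheta),& R_4&=a_4d^4+O_\prec(d^4\vartheta).
\end{align*}
The same estimates hold if some factors $r_i$ are replaced by $v_i$. Also
$R_5\prec d^5\,\EE[w^5;w\le d]\prec d^5+d^6\eps^2$.

\emph{Off-diagonal terms.} Condition on the weights and degrees, and let
$U=\off(C)$, so that $U_{ij}=x_i'x_j$. Given $x_i$, the variable $U_{ij}$
is a centered hypergeometric variable whose law does not depend on $x_i$.
Hence the $U_{ij}$, $i<j$, are pairwise independent. We have
$\EE U_{ij}^2=v_iv_j/(n-1)$. Since $r_ir_j\le n$, we also have
$\EE U_{ij}^4\lesssim r_ir_j/n$. Expand
\begin{gather*}
n\mu_1=\sum v_ir_i^2+\sum r_ir_jU_{ij},\qquad
\tr C^2=\sum v_i^2+\sum U_{ij}^2,\\
n\mu_2=\sum v_i^2r_i^2+2\sum v_ir_ir_jU_{ij}+\sum r_j^2U_{ij}^2
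+\sum_{j\ne k}r_jr_kU_{ij}U_{ik}.
\end{gather*}
By pairwise independence, the first four sums containing $U$ have variances
$O(nd^6)$, $O(nd^2)$, $O(nd^9)$ and $O(nd^7)$, in that order.

The last sum is centered. The product of two of its terms has mean zero if
some index occurs in only one of the four factors $U$. Otherwise, either
the two terms use the same three indices, or they form a $4$-cycle. By
Cauchy--Schwarz, products of the first kind contribute $O(nR_3^2R_2)$. For
a $4$-cycle on $i,j,l,k$, the product of the four factors $U$ has mean
$v_iv_jv_lv_k/(n-1)^3$ by \eqref{cov}. These products contribute
$O(nR_3^2R_1^2)$. The variance is thus $O(nd^8)$. Altogether, $\mu_0=R_2$
and
\begin{gather*}
\mu_1=a_3d^3+3a_2d^2+O_\prec(d^2\vartheta),\qquad
\mu_2=(a_4+a_1a_3)d^4+O_\prec(d^4\vartheta),\\
\tfrac1n\tr C=a_1d+O_\prec(\vartheta),\qquad
\tfrac1n\tr C^2=(a_2+a_1^2)d^2+O_\prec(d^2\vartheta).
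\end{gather*}

\emph{Remainders.} By \eqref{norm},
$C\preceq(\log n)^{O(1)}\diag(r_i+d)$. The conditional means of $(Cr)_i^2$
and $(C^2)_{ii}$ are $O(r_i^4+r_iR_3)$ and $O(r_i^2+r_iR_1)$. Hence
\[
\mu_3\prec\frac1n\sum(r_i+d)(Cr)_i^2\prec R_5+d^5\prec d^6\vartheta,\qquad
\frac1n\tr C^3\prec\frac1n\sum(r_i+d)(C^2)_{ii}\prec d^3 .
\]

\emph{Conclusion.} Since $0\preceq C\preceq z_0/2$, the equation
$\Psi_b(z_0)=1$ reads
$z_0=\mu_0+\mu_1/z_0+\mu_2/z_0^2+O_\prec(\vartheta)$. Solving it gives
\[
z_0=\mu_0+\frac{\mu_1}{\mu_0}-\frac{\mu_1^2}{\mu_0^3}+\frac{\mu_2}{\mu_0^2}
+O_\prec(\vartheta)=\phi(d)+a_1d+1+O_\prec(\vartheta).
\]
Expanding $\tr B(z_0)$ in the same way gives
\[
z_0(t-1)=a_1d+1+\frac{a_1^2}{a_2}+O_\prec(\vartheta),\qquad
z_0(t-1)^2=\frac{a_1^2}{a_2}+O_\prec(\vartheta).
\]
Substitute these into $z_0/t=z_0-z_0(t-1)+z_0(t-1)^2+O(1/d)$.
\end{proof}

\subsection{Theorems \ref{light} and \ref{resonance}.}
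Take $\eta=1$ for Theorem \ref{light}, and $\eta=\sqrt\gamma$ for Theorem
\ref{resonance}. Put
\[
\Delta=\ell^3/\eta\le d,\qquad S=\{\text{hubs }i:|\lambda_i-z_0|\le\Delta\}.
\]
By \eqref{local}, $|S|\prec\rho\Delta$. Passing to subsequences, we may
assume that one of two cases holds for all $n$.
\begin{itemize}
\item $K\le d^2/\ell^4$. This occurs only for Theorem \ref{light}, and it
includes condition B. Since $\rho\lesssim K\log d/E$, the set $S$ is empty.
\item $K>d^2/\ell^4$. Since $K\lesssim n\eps^2/d^4\le n/(d^4\ell^6)$, we
have $d\le n^{1/6}$, and Lemma \ref{phi} applies.
\end{itemize}
In the second case,
\begin{equation}\label{precise}
z_0/t=\phi(d)+o(\eta),\qquad E^2/n=o(\eta).
\end{equation}
For $\eta=1$ this is immediate. For $\eta=\sqrt\gamma$ it follows from
\eqref{beta} and $E^2/n\asymp\gamma/K$.

\textbf{Step 1. Clusters are bounded.}
Join two items of $S$ if they have a common user. Condition on $\cF$ and
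$r$. Each edge has probability at most $4E^2/n$, and the edges of any fixed
tree are independent. Moreover,
\begin{equation}\label{sub}
|S|E^2/n\prec\Delta\gamma/E\le n^{-c}.
\end{equation}
The expected number of trees on $J$ vertices is therefore
$O_J(n\cdot n^{-c(J-1)})$. If $S\ne\emptyset$ we may assume
$d\le n^{1/6}$. Two given items of $S$ then share $J$ users with
probability at most $(4E^2/n)^J=O_J(n^{-J/3})$. So for a large constant
$J$, the integer matrix $Y_S'Y_S$ is block diagonal, with blocks of order
at most $J$ and off-diagonal entries in $[0,J]$.

Let $\mathcal A_J$ be the set of all eigenvalues of symmetric integer
matrices of order at most $J$ with off-diagonal entries in $[0,J]$. It
consists of algebraic integers and is invariant under integer shifts. It is
also closed. To see this, take such matrices whose eigenvalues tend to $x$.
Along a subsequence, the order and the off-diagonal entries are constant,
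the unit eigenvectors converge, and each diagonal entry is either constant
or tends to infinity in modulus. The eigenvalue equation forces the limit
vector to vanish wherever the diagonal entry diverges. So $x$ is an
eigenvalue of the remaining principal submatrix.

\textbf{Step 2. Comparison with the clusters.}
Let $M_0=t\,Y_S'Y_S\oplus\Lambda_{S^c}$, where $S^c$ consists of the other
hubs. Let $S_1$ be the set of non-isolated vertices of $S$. Define a
diagonal matrix $A$ by
\[
A_i=\eta\quad(i\in S_1),\qquad A_i=|\lambda_i-z_0|+\eta\quad(i\notin S_1).
\]
Consider complex $z$ with $|z-z_0|=O(\eta)$ and
$\dist(z,\spec M_0)\gtrsim\eta$. We claim that $z-M(z)$ is invertible and
that, uniformly in such $z$,
\begin{equation}\label{compare}
\begin{gathered}
\|A^{1/2}(z-M_0)^{-1}A^{1/2}\|=O(1),\\
\big\|A^{1/2}\big[(z-M(z))^{-1}-(z-M_0)^{-1}\big]A^{1/2}\big\|=o(1).
\end{gathered}
\end{equation}
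The first bound is clear on the block $S_1$. Elsewhere $M_0$ is diagonal,
with entries $\lambda_i+o(\eta)$ by \eqref{precise}, so the bound holds
there too.

For the second bound, put $V=M(z)-M_0$. On $S$ we have $np_i\sim E$, and
\[
V_{SS}=(M(z)-tC_h)_{SS}-t\,r_Sr_S'/n .
\]
By \eqref{fine}, \eqref{sub} and \eqref{beta}, $\|V_{SS}\|\prec\eta/\ell$.
The other blocks of $V$ are those of $M(z)-\Lambda$, and
$\|M(z)-\Lambda\|_*\prec\ell$ by \eqref{coarse}. The ratio $np_i/(EA_i)$ is
$O(1/\eta)$ on $S$ and $O(1/\Delta)$ on $S^c$. Hence
\[
\|A^{-1/2}VA^{-1/2}\|\prec\frac1\ell+\frac\ell{\sqrt{\eta\Delta}}
+\frac\ell\Delta\lesssim\ell^{-1/2}.
\]
The Neumann series now proves the claim.

\begin{proof}[Proof of Theorem \ref{light}]
Let $z=z_0+\zeta$ with $\operatorname{Im}\zeta>0$. By \eqref{compare},
\eqref{g} and \eqref{master},
\[
E|\Psi_h(z)|\lesssim\frac En\sum_i\frac{|g_i|^2}{A_i}
\prec\Delta\eps^2\le\ell^{-3}.
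\]
With \eqref{psib}, this gives $\Phi(z_0+\zeta)\to\zeta$. By (P),
\begin{equation}\label{point}
\nu_{z_0,1}\to\delta_0 .
\end{equation}
So far none of the conditions A--C has been used.

Under A or B there is a constant $c_0>0$ with
$\dist(z_0,\spec M_0)\ge2c_0$. This is clear if $S$ is empty. Otherwise
$\spec(Y_S'Y_S)\subset\mathcal A_J$. Condition A keeps $\phi(d)$ at a
positive distance from this closed periodic set, and \eqref{precise}
applies. By Step 2, $x-M(x)$ is invertible for all real $x$ with
$|x-z_0|\le c_0$. Hence $C$ has no eigenvalue in this interval. Now
\eqref{point}, Lemma \ref{rankone} and (I) give the conclusion, with
$k_*=\cN(z_0)+1$.

Under C, the derivative of $\phi$ on $[d_n,d_n+1]$ is
$(2+o(1))a_2d_n\to\infty$. So the fractional part of $\phi(d)$ converges in
law to the uniform distribution. Couple the values of $d$ so that it
converges almost surely. The limit is almost surely transcendental, so A
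holds almost surely. Dominated convergence finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{resonance}]
Here $\rho\to\infty$ and $\chi\to1$. Let $z=z_0+\eta\zeta$ with
$\operatorname{Im}\zeta>0$. By \eqref{local}, there are $(1+o(1))\rho$ hubs
of degree exactly $\phi(d)$. By \eqref{precise} they lie in $S$, and by
\eqref{sub} all but $o(\rho)$ of them are isolated. Let $T$ be the set of
these isolated hubs. By \eqref{g},
\[
\frac En\sum_{i\in T}g_i^2=(1+o(1))\gamma,\qquad
\frac En\sum_{i\in T}\frac{|g_i|^2}{A_i}=O(\eta).
\]
On $T$, the matrix $M_0$ is the scalar $t\phi(d)=z_0+o(\eta)$.

The other hubs are negligible. By \eqref{sub},
$|S_1|\prec\rho\Delta\cdot\Delta\gamma/E$. Using
$|g_i|^2\le2r_i^2+2|g_i-r_i|^2$ and \eqref{g}, we get
\[
\frac En\sum_{i\in S_1}\frac{|g_i|^2}{A_i}
\prec\frac E{n\eta}\big(E^2|S_1|+E|S|\big)
\prec\eta\,\frac{\ell^6+\Delta}E .
\]
Every hub outside $T\cup S_1$ has an integer degree different from
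$\phi(d)$, so $|\lambda_i-z_0|\ge\frac12$. By \eqref{master} and
\eqref{beta}, these hubs contribute $O_\prec(\eps^2)=O_\prec(\eta/\ell)$ to
the same sum. Both contributions are $o(\eta)$. Now \eqref{compare} gives
\[
E\Psi_h(z)=\frac\gamma{\eta\zeta}+o(\eta)=\frac\eta\zeta+o(\eta).
\]
With \eqref{psib}, $\Phi(z)/\eta\to\zeta-1/\zeta$, and (P) finishes the
proof.
\end{proof}

\subsection{Corollary.}
If $K$ is bounded, Theorem \ref{light}B or Theorem \ref{heavy}A applies;
for the latter, note that $W\asymp K\gamma/E\to0$. Then
$\kappa_1=\mathbf 1\{k_*=1\}+o(1)$, which gives the first claim.

Let $K\to\infty$. We claim that an interval $E(1\pm d^{-c})$ carries
$\nu$-mass $1-o(1)$. For light tails this follows from \eqref{point}. For
heavy tails it follows from (P) and Lemma \ref{line}, applied with
$\eta=\max(\gamma,\sqrt{E^3/n})\log n$. By (I) and Lemma \ref{rankone},
every $\sigma_j^2$ in this interval has $j=(1+o(1))K$. \qed

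\end{document}
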